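# How Rare Are Logically-Consistent Bayes Tests? Exact Rates on Finite Parameter Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that every subset of a parameter space with $n$ points is submitted to a Bayes test, under strict loss functions that do not depend on the sample. For $n\ge3$, it is known that some prior makes the conclusions logically inconsistent. We determine how much the best choice of losses can salvage. Consistent conclusions always single out one parameter value. Fix a sample with positive likelihood, and rank the values by the share of priors (in Lebesgue measure) for which they are singled out. We prove that the $k$-th share is at most $\exp\{-k/2+O(\log^2k)\}$, whatever $n$ and the losses are. For each $k\ge2$, we construct losses that reach $\frac45e^{-k/2}$. We then let the prior be chosen as well, and find the rate of decay of the best worst-case probability that no test errs. This is done for the normal slippage model and for slippage models whose likelihood ratio has an exponential tail. Finally, when correct decisions cost nothing, we show that some family of losses allows, for every prior, consistent tests within a factor $\rho$ of the optimal posterior risk on every hypothesis exactly when $\rho\ge\sqrt{\lfloor n^2/4\rfloor}$.

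**Keywords:** Bayes tests; logical consistency; loss functions; quantitative impossibility; slippage models

## 1. Introduction

> (...) in most settings $\mathbb P$ is given and one wishes to choose $L$ so that the Bayes test is logically coherent.
>
> —B. F. Reimann, R. Izbicki, J. M. Stern, R. B. Stern and L. G. Esteves [1]

Tests that are individually optimal may contradict one another. If three exhaustive and exclusive hypotheses have posterior probabilities $0.40$, $0.35$ and $0.25$, the Bayes tests for 0–1 losses reject all of them. Da Silva, Esteves, Fossaluza, Izbicki and Wechsler [2] (Theorem 5) showed that other losses cannot remove this defect. Under mild conditions, no family of strict, sample-independent losses gives coherence, invertibility and union consonance for every prior. Logical requirements of this kind, studied in [3], were later extended to three-way tests [4], and an analogous impossibility was proved there for error-wise constant losses [1] (Theorem 3.4). Related theorems concern the conversion of probabilities into all-or-nothing beliefs [5].

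These results produce a prior for which consistency fails. They leave open whether well-chosen losses could make the failure rare, or make its repair almost free. The search space is large, since each of the $2^n$ hypotheses may have its own loss, and each loss may vary arbitrarily with the parameter. In social choice, the corresponding question about Arrow's theorem led to the quantitative results of Kalai [6] and Mossel [7]. We know of no earlier quantitative version of the theorem of [2] that holds for all strict losses.

We give three such versions for two-way tests on finite parameter spaces, each with a matching construction. Section 2 contains the setup. In Section 3, we bound the share of priors that lead to consistent conclusions, and identify the optimal base $e^{-1/2}$. In Section 4, we allow the most favorable prior and study the probability of making no error in slippage models. In Section 5, we find the exact factor by which optimality must be relaxed to restore consistency. Section 6 lists open questions. Proofs are collected in the Appendix.

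## 2. Testing Schemes and Selected Values

Let $\Theta=\{1,\dots,n\}$, with $n\ge2$, and let every subset of $\Theta$ be a hypothesis. We write $\ell_x(j)$ for the likelihood of $j$ at the sample $x$, $\pi$ for the prior and $\pi_x$ for the posterior. Distributions on $\Theta$ are viewed as vectors in $\mathbb R^n$, and logarithms are natural. As in [2], a testing scheme (TS) $\varphi$ provides a test $\varphi_A$ for each $A\subseteq\Theta$, where $1$ means rejection and $0$ means acceptance.

**Definition 1.** (Strict family) *A family of loss functions $L_A:\{0,1\}\times\Theta\to\mathbb R$, $A\subseteq\Theta$, is strict if*
$$h_A(j):=L_A(1,j)-L_A(0,j)$$
*is positive for $j\in A$ and negative for $j\notin A$. The relative loss is $\Delta_A=|h_A|$. A TS is generated by the family with respect to $\pi$ if it accepts $A$ when $\langle h_A,\pi_x\rangle>0$ and rejects $A$ when $\langle h_A,\pi_x\rangle<0$. Ties may be resolved arbitrarily.*

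**Definition 2.** (Logical consistency) *A TS is consistent at $x$ if the following hold for all $A,B\subseteq\Theta$:*

- *coherence: $\varphi_A(x)\ge\varphi_B(x)$ whenever $A\subseteq B$;*
- *invertibility: $\varphi_{A^c}(x)=1-\varphi_A(x)$;*
- *union consonance: $\varphi_{A\cup B}(x)\ge\min\{\varphi_A(x),\varphi_B(x)\}$.*

*It is consistent if this is so at every $x$. It selects $i$ at $x$ if $\varphi_A(x)=\mathbb I(i\notin A)$ for all $A$.*

A TS is consistent at $x$ exactly when it selects some value there ([2], Theorem 1; see also [3]). Indeed, the first two conditions force the acceptance of $\Theta$, the third yields an accepted singleton, and the first two then determine every decision. The converse is immediate.

It follows that some TS generated by a strict family selects $i$ at $x$ if, and only if, $\pi_x$ belongs to the cone
$$C_i=\{z\in[0,\infty)^n:\ \langle h_A,z\rangle\ge0\text{ for all }A\ni i,\quad \langle h_A,z\rangle\le0\text{ for all }A\not\ni i\}.\tag{1}$$

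**Definition 3.** (Shares of priors) *Fix a sample $x$ with $\ell_x(j)>0$ for all $j$. Let $v_i$ be the normalized Lebesgue measure of $\{\pi:\pi_x\in C_i\}$ in the simplex of priors. Let $v_{(1)}\ge\dots\ge v_{(n)}$ be these numbers in decreasing order, and let $V=\sum_iv_i$.*

Two distinct cones meet only inside a hyperplane. Hence, $V$ is the share of priors for which the Bayes tests are consistent at $x$.

**Example 1.** (0–1 losses) Suppose that $\ell_x$ is constant. Under 0–1 losses, $i$ can be selected exactly when $\pi(i)\ge1/2$. Thus, $v_i=2^{1-n}$ for each $i$.

**Example 2.** (A foregone conclusion) Let $\Delta_A(1)=1$ and $\Delta_A(j)=\varepsilon$ for all $A$ and all $j\ne1$. As $\varepsilon\to0$, we have $v_1\to1$. The tests are then nearly always consistent, but only because they nearly always give the same answer.

Example 2 shows that $V$ has no nontrivial upper bound. The meaningful question is whether many *different* conclusions can each be reached for a substantial share of priors.

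## 3. How Many Priors Lead to Consistency?

Throughout this section, $x$ is a fixed sample as in Definition 3.

**Theorem 1.** *Let $2\le k\le n$.*

(a) *For every strict family,*
$$v_{(k)}\le\min\left\{2k\left(\frac{27}{32}\right)^k,\ \exp\left(-\frac k2+16\log^2(2k)\right)\right\}.$$

(b) *There is a strict family for which $v_{(k)}\ge\frac45e^{-k/2}$. If $k=n$, it can be chosen so that $v_1=\dots=v_n$.*

The best possible $k$-th share is therefore $e^{-k/2+O(\log^2k)}$, uniformly in $n$. The second bound in Part (a) has the exact exponent, while the first is smaller for moderate $k$. Once foregone conclusions are excluded, the total share $V$ is also controlled.

**Corollary 1.** *Let $N\ge2$ be an integer. If a strict family satisfies $v_i\le V/N$ for every $i$, then $V\le\exp\{-N/2+O(\log^2N)\}$, with an absolute implied constant. For $n=N$, some such family has $V\ge\frac45Ne^{-N/2}$.*

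Although Part (a) covers losses that vary arbitrarily with the parameter, its exponent is attained by simple cutoff tests when the likelihood is constant.

**Example 3.** (Cutoffs with the optimal exponent) Suppose that $\ell_x$ is constant, and put
$$t_A=\frac14+\frac{|A|}{2n}.$$
Let a false acceptance of $A$ cost $t_A$, let a false rejection cost $1-t_A$, and let correct decisions cost nothing. The Bayes test compares $\pi_x(A)$ with $t_A$. These losses prove Part (b) for $k=n$. For $n=3$, they give $v_i=41/144$, against $36/144$ in Example 1. For large $n$, the improvement is exponential.

The tests of Example 3 are incoherent for some priors when $n\geq3$, because larger hypotheses face higher cutoffs. By contrast, several families given in [2] guarantee coherence and invertibility for all priors. That guarantee rules out the optimal exponent.

**Theorem 2.** *Suppose that, for every prior, a strict family generates a TS that is coherent and invertible at $x$. Then, $v_{(k)}\le2^{1-k}$ for $2\le k\le n$.*

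Example 1 attains this bound for $k=n$. Thus, insisting on two of the requirements for all priors lowers the optimal base from $e^{-1/2}\approx0.607$ to $0.5$.

The proof of Theorem 1(a) has two steps. The first shows that some cone $C_i$ lies on one side of a polynomial fraction of the hyperplanes with coefficients $\pm1$. This adapts the sign non-reversal property of P-matrices [8]. Averaging over hyperplanes was also used by Bukh and Vasileuski [9] (Section 4) to bound separated subsets of a grid; for $d+1$ sets in dimension $d$, their bound stays above $1/e$. Superexponential bounds in a ball, under a stronger common-point condition, appear in [10]. The second step bounds the probability of satisfying so many linear inequalities at once. It combines induction on coordinates, as in Maurey [11] and Talagrand [12], with the entropy chain rule, as in Marton [13], in a form that preserves the exact exponent.

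## 4. Choosing the Prior as Well

One may object that a decision-maker has only one prior. We now allow both the prior and the losses to be chosen favorably, and let the sample be random.

**Definition 4.** (Slippage model, cf. [14]) *Let $f_0$ and $f_1$ be densities such that $f_1=0$ wherever $f_0=0$. Under $P_i$, the observations $X_1,\dots,X_n$ are independent, $X_i$ has density $f_1$, and the others have density $f_0$. Define*
$$s_n=\sup\ \min_{1\le i\le n}P_i(\varphi\text{ selects }i),$$
*where the supremum is over all priors with full support, all strict families and all TSs $\varphi$ that they generate.*

Under $P_i$, selecting $i$ is the same as making no error in any test. Hence, $1-s_n$ is the minimax probability of at least one error among these schemes. Let $P_0$ denote the law under which all observations have density $f_0$, and put $Z=f_1(X_1)/f_0(X_1)$.

**Theorem 3.** *Let $f_0$ and $f_1$ be fixed, and let $n\to\infty$.*

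(a) *If $t^{-1}\log P_0(Z>t)\to-\tau$ as $t\to\infty$, for some $\tau\in(0,\infty)$, then*
$$s_n^{1/n}\longrightarrow\kappa:=\sup_{m\ge0}\mathbb E_0\,e^{-\tau|Z-m|}\in(0,1).$$

(b) *If $f_0$ and $f_1$ are the $N(0,1)$ and $N(\mu,1)$ densities, with $\mu\ne0$, then*
$$\log s_n\sim-\frac{(\log n)^2}{2\mu^2}.$$

**Example 4.** Let $f_0(y)=e^{-y}$ and $f_1(y)=ye^{-y}$ for $y>0$. Here, $\tau=1$ and $\mathbb E_0e^{-|Z-m|}=(m+\frac12)e^{-m}$, so that $s_n=e^{-n/2+o(n)}$. The TS that selects the maximum likelihood estimate makes no error with probability
$$\frac1n\,\mathbb E_0\max_jX_j=\frac1n\sum_{j=1}^n\frac1j$$
under every $P_i$.

In both parts of Theorem 3, $s_n$ decays faster than any power of $n$. By this criterion, the best schemes of Bayes tests are eventually worse than selecting a value uniformly at random.

## 5. Relaxing Optimality

We now demand consistency for all priors and ask how much optimality must be given up. For a posterior $p$, let
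$$r_A(0,p)=\sum_{j\notin A}\Delta_A(j)p_j,\qquad r_A(1,p)=\sum_{j\in A}\Delta_A(j)p_j.$$
These are the posterior risks of accepting and of rejecting $A$, with losses normalized to vanish at correct decisions.

**Definition 5.** ($\rho$-Bayes TS) *Let $\rho\ge1$. A TS is $\rho$-Bayes for a given strict family and prior if*
$$r_A(\varphi_A(x),\pi_x)\le\rho\min_{d\in\{0,1\}}r_A(d,\pi_x)$$
*for every $A$ and every $x$ at which the posterior is defined.*

**Theorem 4.** *Assume that some sample has positive likelihood at all $n$ parameter values. A strict family that admits a consistent $\rho$-Bayes TS for every prior exists if, and only if,*
$$\rho\ge\sqrt{\lfloor n^2/4\rfloor}.$$
*The bound is attained by selecting a posterior mode, with $\Delta_A=\sqrt{|A^c|}$ on $A$ and $\Delta_A=\sqrt{|A|}$ on $A^c$, for $A\ne\emptyset,\Theta$.*

On a finite space, Theorem 5 of [2] says that $\rho=1$ is unattainable when $n\ge3$. Theorem 4 shows that the threshold is already $\sqrt2$ for $n=3$ and grows like $n/2$.

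The lower bound extends to any parameter space with a partition into $n$ nonempty measurable sets, provided that some sample has everywhere positive likelihood. One uses priors supported on one point of each set, and hypotheses that are unions of the sets. Under this proviso, no finite factor is possible for the Borel hypotheses on the real line.

## 6. Conclusions

When all subsets of a finite parameter space are tested, tuning strict, sample-independent losses does little against the impossibility found in [2]. At best, it raises the base of the share of priors per conclusion from $1/2$ to $e^{-1/2}$. In the slippage models of Theorem 3, a favorable prior still leaves error-free conclusions superpolynomially rare in the worst case. Enforcing consistency for all priors costs a factor of about $n/2$ on some hypothesis.

Several questions remain. The two sides of Theorem 1 differ by a factor $e^{O(\log^2k)}$, and we do not know whether a constant suffices. It would also be useful to find the corresponding rates for smaller families, such as the intersection hypotheses of closed testing, and for three-way tests.

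## Appendix

We repeatedly use a reweighting. If $c_1,\dots,c_n>0$, replacing $h_A(j)$ by $c_jh_A(j)$ is a reversible operation that preserves strictness. A vector $z$ lies in the new cone $C_i$ exactly when $(c_jz_j)_j$ lies in the old one. Taking $c_j=\ell_x(j)$, we may assume that $\pi_x=\pi$ in Theorems 1 and 2.

### A. Two Lemmas

**Lemma 1.** *Consider a strict family and a set $K\subseteq\Theta$ with $|K|=k\ge1$. Let $W\subseteq\{-1,1\}^K$ be nonempty, with $W=-W$. There are $i\in K$ and $T\subseteq W$ such that $|T|\ge|W|/(2k)$ and*
$$\sum_{j\in K}\sigma_jz_j\ge0\qquad\text{for all }\sigma\in T\text{ and }z\in C_i.$$

*Proof.* Extend each $\sigma\in W$ by zero outside $K$. We claim that, for each $\sigma$, some $i\in K$ satisfies $\sigma_i\langle\sigma,z\rangle\ge0$ for all $z\in C_i$.

Otherwise, choose for each $i\in K$ a point $z^i\in C_i$ with $a_i:=-\sigma_i\langle\sigma,z^i\rangle>0$. Let $e_1,\dots,e_n$ be the standard basis. Put $y^i=z^i+a_ie_i$ for $i\in K$, and $y^i=e_i$ for $i\notin K$. By Equation (1) and strictness, $\langle h_A,y^i\rangle$ is positive when $i\in A$ and negative when $i\notin A$.

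All $n$ vectors $y^i$ are orthogonal to $\sigma\ne0$. Hence, $\sum_ic_iy^i=0$ for some $c\ne0$. Taking $A=\{i:c_i>0\}$ gives
$$0=\sum_ic_i\langle h_A,y^i\rangle>0,$$
a contradiction. This proves the claim.

Let $T_i=\{\sigma\in W:\langle\sigma,z\rangle\ge0\text{ for all }z\in C_i\}$. By the claim, the $2k$ sets $\pm T_i$, $i\in K$, cover $W$. One of the $T_i$ therefore has the required size. ∎

For a random variable $Z\ge0$ and a number $\lambda>0$ with $\mathbb Ee^{\lambda Z}<\infty$, define
$$\psi(b)=\sup_{m\in\mathbb R}\left\{\lambda bm+\log\mathbb Ee^{-\lambda|Z-m|}\right\},\qquad -1\le b\le1.\tag{2}$$
The function $\psi$ is convex. The supremum may be restricted to $m\ge0$, because the expression in braces equals $\lambda(1+b)m+\log\mathbb Ee^{-\lambda Z}$ for $m\le0$. Since $bm-|Z-m|\le bZ$,
$$\psi(b)\le\log\mathbb Ee^{\lambda bZ},\quad\text{with equality for }b=\pm1.\tag{3}$$
For the equalities, take $m=0$ when $b=-1$, and let $m\to\infty$ when $b=1$, using monotone convergence.

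Let $d(b)=\frac{1+b}2\log(1+b)+\frac{1-b}2\log(1-b)$, with $0\log0=0$. This is the convex conjugate of $\log\cosh$, and it satisfies $d(b)\ge b^2/2$.

**Lemma 2.** *Let $\mathbf Z=(Z_1,\dots,Z_k)$ consist of independent copies of $Z$. Let $S$ be uniformly distributed on a nonempty set $T\subseteq\{-1,1\}^k$, and put $b_j=\mathbb E(S_j\mid S_1,\dots,S_{j-1})$. Then,*
$$\log P\big(\langle\sigma,\mathbf Z\rangle\ge0\text{ for all }\sigma\in T\big)\le\sum_{j=1}^k\mathbb E\,\psi(b_j),\tag{4}$$
$$\frac12\sum_{j=1}^k\mathbb E\,b_j^2\le\sum_{j=1}^k\mathbb E\,d(b_j)=\log\frac{2^k}{|T|}.\tag{5}$$

*Proof.* The entropy chain rule gives $\log|T|=\sum_j\{\log2-\mathbb E\,d(b_j)\}$, which proves Equation (5).

For an initial segment $u$ of length $j$ of an element of $T$, let
$$F(u)=\mathbb E\exp\Big(\lambda\min_{\sigma\in T\text{ extending }u}\ \sum_{l>j}\sigma_lZ_l\Big)\in(0,\infty).$$
We have $F(u)=1$ when $j=k$. By Markov's inequality, the probability in Equation (4) is at most $F(\emptyset)$.

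Fix an initial segment $u$ of length $j-1$, and let $b$ be the value of $b_j$ at $u$. We claim that
$$\log F(u)\le\psi(b)+\mathbb E\big[\log F(u,S_j)\mid (S_1,\dots,S_{j-1})=u\big].\tag{6}$$
If only one sign can follow $u$, then $b=\pm1$, and Equation (6) is an equality by independence and Equation (3).

Otherwise, write $F(u,\pm1)=Ge^{\mp\lambda m}$, with $G>0$ and $m\in\mathbb R$. The expectation of a minimum is at most the minimum of the expectations. Conditioning on $Z_j$ therefore gives
$$F(u)\le\mathbb E\min\{e^{\lambda Z_j}F(u,1),\,e^{-\lambda Z_j}F(u,-1)\}=G\,\mathbb Ee^{-\lambda|Z-m|}.$$
The conditional expectation in Equation (6) equals $\log G-\lambda bm$, so the claim follows from Equation (2). Averaging Equation (6) over $u$ and summing over $j$ proves Equation (4). ∎

We record one consequence. By convexity and $\psi(-1)\le\psi(1)$,
$$\psi(b)\le\psi(0)+|b|\{\psi(1)-\psi(0)\},$$
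where $\psi(0)\le0\le\psi(1)$. Apply Lemma 1 with $K=\Theta$ and $W=\{-1,1\}^n$. Equation (5) and the Cauchy–Schwarz inequality give $\sum_j\mathbb E|b_j|\le n\beta_n$, where $\beta_n=\sqrt{2\log(2n)/n}$. Thus, for every strict family and $n$ independent copies of $Z$,
$$\min_i\log P(\mathbf Z\in C_i)\le n\{(1-\beta_n)\psi(0)+\beta_n\psi(1)\}.\tag{7}$$

### B. Proof of Theorem 1

Let $Z_1,\dots,Z_n$ be independent standard exponential variables. The vector $\mathbf Z/\sum_jZ_j$ is uniform on the simplex, so that $v_i=P(\mathbf Z\in C_i)$.

**Part (a).** Let $K$ index the $k$ largest shares. For the set $T$ supplied by Lemma 1, Lemma 2 yields
$$\log v_{(k)}\le\sum_{j=1}^k\mathbb E\,\psi(b_j).\tag{8}$$
For $0<\lambda<1$ and $m\ge0$, direct integration gives
$$\mathbb Ee^{-\lambda|Z-m|}=e^{-\lambda m}\,\frac{1-e^{-(1-\lambda)m}}{1-\lambda}+\frac{e^{-m}}{1+\lambda}.\tag{9}$$

For the first bound, take $W=\{-1,1\}^K$ and $\lambda=1/3$. With $y=e^{-m/3}$,
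$$\cosh(\lambda m)\,\mathbb Ee^{-\lambda|Z-m|}=\frac38(1+y^2)(2-y^2)\le\frac{27}{32}.$$
Since $\lambda bm\le d(b)+\log\cosh(\lambda m)$, we obtain $\psi(b)\le d(b)+\log(27/32)$. Equations (5) and (8) now give $v_{(k)}\le2k(27/32)^k$.

For the second bound, take $\lambda=1-1/k$ and write $u=\lambda m$. The right side of Equation (9) is at most
$$me^{-\lambda m}+\frac{e^{-\lambda m}}{2\lambda}=\frac1\lambda\Big(u+\frac12\Big)e^{-u}.$$
For $b<1$, maximizing $\log(u+\frac12)-(1-b)u$ over $u>-\frac12$ shows that
$$\psi(b)\le\log\frac1\lambda-\frac12-\frac b2-\log(1-b).$$
If $b\le1/2$, we use $-\log(1-b)\le b+b^2$. If $b>1/2$, we use instead $\psi(b)\le\log k$, which follows from Equation (3). In both cases,
$$\psi(b)\le\log\frac1\lambda-\frac12+\frac b2+(1+4\log k)\,b^2.\tag{10}$$

Choose $W=\{\sigma:|\sum_j\sigma_j|\le1\}$. This set contains a largest layer of the cube, so $|W|\ge2^k/(k+1)$ and $|T|\ge2^k/(2k)^2$. Put $a=\log(2k)$. Then,
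$$\sum_j\mathbb E\,b_j=\mathbb E\sum_jS_j\le1,\qquad\sum_j\mathbb E\,b_j^2\le4a.$$
Moreover, $k\log(1/\lambda)\le2$ and $1+4\log k\le4a-1$. Equations (8) and (10) give
$$\log v_{(k)}\le-\frac k2+\frac52+4a(4a-1)\le-\frac k2+16a^2,$$
because $a\ge\log4$.

**Part (b).** Suppose first that $n=k$, and use the losses of Example 3, for which $h_A(j)=\mathbb I(j\in A)-t_A$. Since $t_{A^c}=1-t_A$, a distribution $p$ lies in $C_i$ exactly when $p(B)\le t_B$ for all $B\not\ni i$. Equivalently,
$$\sum_{j\ne i}\Big(p_j-\frac1{2k}\Big)_+\le\frac14.\tag{11}$$

In the coordinates $(p_j)_{j\ne i}$, the simplex has volume $1/(k-1)!$. Every nonnegative solution of Equation (11) has coordinate sum at most $3/4$, and so belongs to the simplex. Splitting according to the number $r$ of coordinates that exceed $1/(2k)$, we find
$$v_i=(k-1)!\sum_{r=0}^{k-1}\binom{k-1}r(2k)^{-(k-1-r)}\frac{4^{-r}}{r!}=\frac{k!}{k^k}\,\mathbb E\,\frac{\nu^R}{R!},$$
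where $\nu=k/2$ and $R\sim\mathrm{Binomial}(k-1,1/2)$.

Stirling's bounds give $k!\ge\sqrt{2\pi k}\,(k/e)^k$ and $r!\le\sqrt{2\pi(r+1/2)}\,(r/e)^r$ for all integers $r\ge0$, with $0^0=1$. Using $r\log(r/\nu)\le r(r-\nu)/\nu$, we get
$$\log\frac{\nu^r}{r!}\ge\nu-\frac{(r-\nu)^2}\nu-\frac12\log\{2\pi(r+\tfrac12)\}.$$
Now, $\mathbb E(R-\nu)^2=k/4$ and $\mathbb E(R+\frac12)=k/2$. Two applications of Jensen's inequality yield
$$v_i\ge\sqrt{2\pi k}\,e^{-k}\,\frac{e^{k/2-1/2}}{\sqrt{\pi k}}=\sqrt{\frac2e}\;e^{-k/2}>\frac45e^{-k/2}.$$

If $n>k$, let $K=\{1,\dots,k\}$. On $K$, let $h_A$ be the vector just constructed for $A\cap K$. Outside $K$, let $h_A(j)$ equal $\varepsilon$ if $j\in A$ and $-\varepsilon$ otherwise. Fix $i\in K$. Whenever $(Z_j)_{j\in K}$ satisfies the inequalities of the $k$-dimensional cone strictly, we have $\mathbf Z\in C_i$ for all small $\varepsilon$. Ties have probability zero, so Fatou's lemma gives $\liminf_{\varepsilon\to0}v_i\ge\sqrt{2/e}\,e^{-k/2}$. A sufficiently small $\varepsilon$ works for all $i\in K$. ∎

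### C. Proof of Corollary 1

The $N-1$ largest shares sum to at most $(N-1)V/N$. Hence,
$$V\le N\sum_{j\ge N}v_{(j)}\le N\sum_{r\ge0}\exp\Big\{-\frac{N+r}2+16\log^2(2N+2r)\Big\}.$$
Since $\log^2(2N+2r)\le2\log^2(2N)+2\log^2(1+r)$, the right side is at most an absolute constant times $N\exp\{-N/2+32\log^2(2N)\}$. The last assertion is Theorem 1(b) with $k=n=N$. ∎

### D. Proof of Theorem 2

For $i\ne j$, put $m_{ij}=\Delta_{\{i\}}(j)/\Delta_{\{i\}}(i)$. Suppose that $m_{ij}m_{ji}<1$. A prior on $\{i,j\}$ with $m_{ij}<\pi(i)/\pi(j)<1/m_{ji}$ then forces the acceptance of both $\{i\}$ and $\{j\}$, which contradicts coherence and invertibility. Therefore, $m_{ij}m_{ji}\ge1$, and $(1+m_{ij})(1+m_{ji})\ge4$.

Let $K$ index the $k$ largest shares, and let $Z_1,\dots,Z_n$ be independent standard exponential variables. Selecting $i\in K$ requires accepting $\{i\}$, so
$$v_i\le P\Big(Z_i\ge\sum_{j\in K\setminus\{i\}}m_{ij}Z_j\Big)=\prod_{j\in K\setminus\{i\}}\frac1{1+m_{ij}}.$$
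Multiplying over $i\in K$ gives $v_{(k)}^k\le4^{-k(k-1)/2}$. ∎

### E. Proof of Theorem 3

Put $Z_j=f_1(X_j)/f_0(X_j)$. The posterior is proportional to $(\pi(j)Z_j)_j$, and $dP_i/dP_0=Z_i$. By reweighting, we may take $\pi$ uniform. In both parts, all moments of $Z$ under $P_0$ are finite. For each fixed $q>1$, Hölder's inequality gives
$$P_i(\varphi\text{ selects }i)\le\mathbb E_0[Z_i\,\mathbb I(\mathbf Z\in C_i)]\le\|Z\|_{q/(q-1)}\,P_0(\mathbf Z\in C_i)^{1/q}.\tag{12}$$

**Part (a).** The function $\kappa_m=\mathbb E_0e^{-\tau|Z-m|}$ is positive and continuous in $m$, and it tends to zero as $m\to\infty$. It is less than one because $Z$ is not constant. Hence, $0<\kappa<1$.

For $0<\lambda<\tau$, we have $\psi(1)<\infty$, and Jensen's inequality gives $\psi(0)\le(\lambda/\tau)\log\kappa$. Equations (7) and (12) imply
$$\limsup_{n\to\infty}\frac{\log s_n}n\le\frac\lambda{q\tau}\log\kappa.$$
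Letting $\lambda\uparrow\tau$ and $q\downarrow1$ proves the upper bound.

For the lower bound, fix $m\ge0$ and $\varepsilon>0$. Let $Q$ be the law with density $\kappa_m^{-1}e^{-\tau|z-m|}$ with respect to the $P_0$-law of $Z$. Put
$$M=\mathbb E_QZ,\qquad D=\mathbb E_Q|Z-m|,\qquad c=M+D+3\varepsilon,\qquad\gamma=m/c.$$
Since $M+D\ge m$, we have $0\le\gamma<1$. Use the strict family with
$$h_A(j)=\mathbb I(j\in A)-\frac{1-\gamma}2-\frac{\gamma|A|}n.$$
Write $\Sigma=\sum_jZ_j$. By the argument for Equation (11), every generated TS selects $i$ whenever
$$\sum_{j\ne i}(Z_j-\gamma\Sigma/n)_+<(1-\gamma)\Sigma/2.\tag{13}$$

Let $G_n$ be the event that $\sum_{j\ne i}Z_j$ is within $n\varepsilon$ of $nM$ and $\sum_{j\ne i}|Z_j-m|$ is within $n\varepsilon$ of $nD$. Suppose that $G_n$ occurs and that $Z_i>n(D+4\varepsilon)$. Then, $\Sigma\ge nc$. The right side of Equation (13) is thus at least $n(c-m)/2$, while its left side is at most
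$$\sum_{j\ne i}(Z_j-m)_+=\frac12\sum_{j\ne i}\big(|Z_j-m|+Z_j-m\big)\le\frac{n(c-m)-n\varepsilon+m}2.$$
Hence, Equation (13) holds once $n\varepsilon>m$.

A change of measure and the law of large numbers under $Q$ give
$$P_i(G_n)=P_0(G_n)\ge(1-o(1))\,\kappa_m^{n-1}e^{\tau n(D-\varepsilon)}.$$
The variable $Z_i$ is independent of $G_n$, and $P_i(Z_i>t)\ge P_0(Z>t)$ for $t\ge1$. Consequently,
$$s_n\ge\kappa_m^{n-1}\exp\{\tau n(D-\varepsilon)-\tau n(D+4\varepsilon)-o(n)\}.$$
It follows that $\liminf s_n^{1/n}\ge\kappa_me^{-5\tau\varepsilon}$. Let $\varepsilon\to0$ and take the supremum over $m$.

**Part (b).** Here, $Z=e^{\mu X_1-\mu^2/2}$, so
$$\log P_0(Z>t)\sim-\frac{(\log t)^2}{2\mu^2}\qquad(t\to\infty).\tag{14}$$
Under 0–1 losses, $i$ is selected when $Z_i>2n\ge\sum_{j\ne i}Z_j$. Since $\mathbb E_0Z=1$, Markov's inequality gives $s_n\ge\frac12P_0(Z>2n)$. By Equation (14), this is the required lower bound.

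For the upper bound, let $t=n/(\log n)^3$, with $n$ large enough that $t\ge2$. Apply Equation (7) to the truncated variables $Z_j'=\min(Z_j,t)$, with $\lambda=1/t$. Put $c_0=\min\{P_0(Z\le1),P_0(Z\ge2)\}>0$. For every $m$, we have $|Z_j'-m|\ge1/2$ with probability at least $c_0$. Therefore,
$$\psi(0)\le-c_0(1-e^{-\lambda/2})\le-c_0\lambda/4.$$
Also, $\psi(1)\le2\lambda$, because $e^y\le1+2y$ on $[0,1]$. Thus, for all large $n$, every strict family has an index $i$ with
$$P_0(\mathbf Z\in C_i)\le nP_0(Z>t)+P_0(\mathbf Z'\in C_i)\le nP_0(Z>t)+e^{-c_0(\log n)^3/8}.$$
By Equation (14), the right side is $\exp\{-(1+o(1))(\log n)^2/(2\mu^2)\}$. Apply Equation (12), let $n\to\infty$, and then let $q\downarrow1$. ∎

### F. Proof of Theorem 4

**Sufficiency.** Use the stated relative losses, with $\Delta_\emptyset=\Delta_\Theta=1$. Select the smallest mode $i$ of the posterior $p$. The decisions on $\emptyset$ and $\Theta$ have zero risk. If $i\in A\ne\Theta$, then $p(A^c)\le|A^c|\,p_i\le|A^c|\,p(A)$, so
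$$r_A(0,p)=\sqrt{|A|}\,p(A^c)\le\sqrt{|A||A^c|}\;r_A(1,p).$$
The case $i\notin A\ne\emptyset$ is symmetric. Since $1\le|A||A^c|\le\lfloor n^2/4\rfloor$, the TS is $\rho$-Bayes.

**Necessity.** At a sample with positive likelihood, every distribution on $\Theta$ is the posterior of some prior. Let $D_i$ be the closed set of distributions $p$ at which selecting $i$ satisfies the inequalities of Definition 5. By assumption, $D_1,\dots,D_n$ cover the simplex.

If $p_i=0$, then $r_{\{i\}}(1,p)=0<r_{\{i\}}(0,p)$, so $p\notin D_i$. Consequently, for each nonempty $S\subseteq\Theta$, the face of distributions supported in $S$ is covered by the sets $D_i$ with $i\in S$.

The Knaster–Kuratowski–Mazurkiewicz lemma [15] states that closed sets indexed by the vertices of a simplex have a common point if each face is covered by the sets indexed by its own vertices. Applying it within each face, we obtain, for every nonempty $S$, a distribution
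$$p^S\in\bigcap_{i\in S}D_i\qquad\text{whose support is exactly }S.$$

Fix $1\le k<n$. Let $|A|=k$, $i\in A$ and $j\notin A$. Put $S=A^c\cup\{i\}$ and $S'=A\cup\{j\}$. Selecting $i$ at $p^S$ accepts $A$, while selecting $j$ at $p^{S'}$ rejects it. Hence,
$$\sum_{l\notin A}\Delta_A(l)\,p^S_l\le\rho\,\Delta_A(i)\,p^S_i,\qquad\sum_{l\in A}\Delta_A(l)\,p^{S'}_l\le\rho\,\Delta_A(j)\,p^{S'}_j.$$

Apply the arithmetic–geometric mean inequality to each sum and take logarithms. Averaging over a uniformly chosen triple $(A,i,j)$ gives
$$\log(n-k)+\mathbb E\log\frac{\Delta_A(j)}{\Delta_A(i)}+\mathbb E\log\frac{p^S_j}{p^S_i}\le\log\rho,$$
$$\log k+\mathbb E\log\frac{\Delta_A(i)}{\Delta_A(j)}+\mathbb E\log\frac{p^{S'}_i}{p^{S'}_j}\le\log\rho.$$

Given $S$, the pair $(i,j)$ is uniform among the ordered pairs of distinct elements of $S$. Therefore, $\mathbb E\log(p^S_j/p^S_i)=0$, and the same holds for $S'$. Adding the two inequalities cancels the losses and leaves $k(n-k)\le\rho^2$. Taking $k=\lfloor n/2\rfloor$ completes the proof. ∎
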